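\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FVP}{\mathsf{F}}
\newcommand{\CIP}{\mathsf{C}}
\newcommand{\POL}{\mathsf{P}}
\newcommand{\QOL}{\mathsf{Q}}
\newcommand{\REL}{\mathsf{R}}
\newcommand{\ci}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sepi}{\,|\,}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rc}{rc}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\pre}{pre}

\begin{document}

\title{Extension complexity and score equivalence\\ in Bayesian network structure learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score-based learning of a Bayesian network over $n$ variables amounts to linear optimization over the \emph{family-variable polytope} or, for \emph{score equivalent} (SE) objectives, over the \emph{characteristic-imset polytope}. Cussens, Haws and Studen\'y showed that many constraints are superfluous for SE objectives and proposed to combine the two codings. We determine how far such savings can go when arbitrary auxiliary variables are allowed and parent sets are unrestricted.

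The extension complexity of the family-variable polytope is $(1+o(1))\,n^{2}2^{n-2}$. Thus, the formulation that comes from dynamic programming is optimal, including its leading constant. The extension complexity of the characteristic-imset polytope is at least $n(n-1)2^{n}/12$, so score equivalence saves at most a factor of $3+o(1)$.

The second bound holds for every polyhedral relaxation that implies a certain explicit list of fewer than $3^{n}$ SE facets. It also holds for every polyhedral relaxation that gives the optimal BIC value for all binary databases, or for all Gaussian ones, and for the cone of polymatroids.
\end{abstract}

\section{Introduction}\label{sec.intro}

This paper is motivated by the linear programming (LP) approach to learning \emph{Bayesian network} (BN) structure. One encodes acyclic directed graphs over $n$ variables by vectors, so that the scoring criterion becomes an affine function, and describes the convex hull of these vectors by linear constraints. The \emph{family-variable} coding \cite{JSGM10,CJKB17} gives a polytope $\FVP$ of dimension $n(2^{n-1}-1)$. The \emph{characteristic-imset} coding \cite{HLS12} identifies Markov equivalent graphs and gives a polytope $\CIP$ of dimension $2^{n}-n-1$.

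Cussens, Haws and Studen\'y \cite{CHS17} asked which constraints are needed if the objective is \emph{score equivalent} (SE), as the usual criteria are. They identified the SE facets of $\FVP$ with the extreme supermodular functions. They showed that the other facets, apart from non-negativity and convexity constraints, can be traded for facets of $\CIP$, and that the SE facets together with these simple constraints do not suffice. They also noticed that a good choice of variables can replace very many inequalities by a few: all the constraints on $\CIP$ that are tight at the empty graph follow from the non-negativity of the family variables. This led them to propose a combination of both codings.

How much can be gained by going on in this direction, with any variables whatever? The relevant quantity is the \emph{extension complexity} $\xc$, the least number of inequalities in a description with auxiliary variables \cite{Yan91}. The dynamic programming algorithm of Silander and Myllym\"aki \cite{SM06} yields an upper bound of order $n^{2}2^{n}$ for both polytopes. That algorithm makes no use of score equivalence, and its count exceeds $\dim(\CIP)$ by a factor of order $n^{2}$. So there seems to be room for a substantial saving. We show that at most a constant factor is available.

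To state the results, put
\[
t_{n}:=\binom{n}{2}\cdot 2^{n-2},
\]
which is the number of elementary conditional independence statements. Let $\FVP^{*}$ be the relaxation of $\FVP$ given by all SE facets, non-negativity and convexity. We obtain these bounds on extension complexity.
\begin{center}
\begin{tabular}{llll}
polyhedron & lower bound & upper bound & \\ \hline
cone of $\CIP$ at the empty graph & $n(2^{n-1}-n)$ & $n(2^{n-1}-1)$ & Theorem \ref{thm.empty}\\
$\FVP^{*}$ & $\frac23\,t_{n}$ & $(\frac56+o(1))\,t_{n}$ & Corollary \ref{cor.SE}\\
$\CIP$ & $\frac23\,t_{n}$ & $(2+o(1))\,t_{n}$ & Corollary \ref{cor.SE}\\
$\FVP$ & $(2-o(1))\,t_{n}$ & $(2+o(1))\,t_{n}$ & Theorem \ref{thm.F}
\end{tabular}
\end{center}
All of them concern a fixed feasible region, chosen before the data are seen, with no limit on the size of parent sets. They say nothing about branching or about data-dependent pruning. For the polytopes with a parent limit see \cite{CJKB17,CHC26}.

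As far as we know, the only lower bounds available for these polyhedra so far have been the general ones, given by the dimension and by the logarithm of the number of faces \cite{Goe15}. Loho, Padrol and Poullot \cite{LPP25} showed that, for large $n$, the number of extreme supermodular functions lies between $2^{2^{n-2}}$ and $n^{2^{n}}$. Counting SE facets therefore cannot give more than $2^{n}\log_{2}n$. Our tool is the rectangle covering bound \cite{Yan91,FKPT13}, estimated by weighting selected entries of a slack matrix. The closest earlier use of it that we know is by Aprile et al.\ \cite{AFFHM17}, who gained a logarithmic factor over the dimension for certain bipartite stable set polytopes. What is new here is the choice of the inequalities and the analysis of the rectangles.

\smallskip
We fix notation in \S\,\ref{sec.notation} and recall the covering bound in \S\,\ref{sec.cover}. The upper bounds are in \S\,\ref{sec.upper}. In \S\,\ref{sec.parity} we introduce \emph{parity inequalities} and prove the lower bound for SE objectives. In \S\,\ref{sec.data} we show that objectives computed from data already enforce it. The constraints tight at the empty graph are treated in \S\,\ref{sec.empty}. An auxiliary matrix is constructed in \S\,\ref{sec.matrix} and used in \S\,\ref{sec.F} to find the leading constant for $\FVP$. The appendix contains the analysis of the rectangles of that matrix.

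\section{Notation and basic concepts}\label{sec.notation}

Let $N$ be a set of $n\geq 2$ nodes. By a \emph{graph} we mean an acyclic directed graph over $N$, and $\pa_{G}(a)$ is the set of parents of $a$ in $G$. A graph is \emph{full} if all pairs of nodes are adjacent. Given a total order in which parents precede their children, $\pre(a)$ denotes the set of strict predecessors of $a$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

The family-variable vector of $G$ has components $\eta_{G}(a\sepi B)=[\,\pa_{G}(a)=B\,]$ for $a\in N$ and $\emptyset\neq B\subseteq N\setminus\{a\}$. The polytope $\FVP$ is the convex hull of these vectors. The symbol $\eta(a\sepi\emptyset)$ abbreviates $1-\sum_{B\neq\emptyset}\eta(a\sepi B)$. The non-negativity and convexity constraints are then the $n2^{n-1}$ inequalities $\eta(a\sepi B)\geq 0$, where $B$ may be empty.

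Put $\Lambda:=\{S\subseteq N: |S|\geq 2\}$ and
\[
\ci_{\eta}(S):=\sum_{a\in S}\ \sum_{B:\ S\setminus\{a\}\subseteq B\subseteq N\setminus\{a\}}\eta(a\sepi B)\qquad\text{for } S\in\Lambda .
\]
The characteristic imset $\ci_{G}$ is the image of $\eta_{G}$ under this linear map, and $\CIP\subseteq\R^{\Lambda}$ is the image of $\FVP$. The empty graph has the imset $0$ and every full graph has the all-ones imset $\one$.

For a set function $m$ we write
\[
\partial m(a\sepi B):=m(\{a\}\cup B)-m(B),\qquad
\Delta m(a,b\sepi Z):=\partial m(b\sepi\{a\}\cup Z)-\partial m(b\sepi Z).
\]
A \emph{triplet} $(a,b\sepi Z)$ consists of an unordered pair of distinct nodes and a set $Z\subseteq N\setminus\{a,b\}$. There are $t_{n}$ triplets. The function $m$ is \emph{supermodular} if $\Delta m\geq 0$ on all triplets, that is, if every $\partial m(a\sepi\cdot)$ is non-decreasing. It is \emph{standardized} if it vanishes on sets with at most one element.

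We use the following results of \cite{CHS17}, numbered as in its arXiv version. The SE objectives are exactly the vectors $\partial m$ with $m$ standardized (Lemma 5). The M\"obius transform $z_{m}(T):=\sum_{L\subseteq T}(-1)^{|T\setminus L|}m(L)$, $T\in\Lambda$, satisfies
\begin{equation}\label{eq.moebius}
\langle z_{m},\ci_{\eta}\rangle=\sum_{a,B}\partial m(a\sepi B)\cdot\eta(a\sepi B)
\end{equation}
(Lemma 10). Define $f_{m}(\ci):=\langle z_{m},\one-\ci\rangle$. If $m$ is supermodular then $f_{m}\geq 0$ on $\CIP$ (Lemma 7). The SE facets of $\FVP$ are given by $f_{m}(\ci_{\eta})\geq 0$, where $m$ generates an extreme ray of the cone of standardized supermodular functions (Theorems 1 and 2). Hence, with
\[
\REL:=\{\ci\in\R^{\Lambda}: f_{m}(\ci)\geq 0 \text{ for all standardized supermodular } m\},
\]
the polyhedron $\FVP^{*}$ consists of those $\eta$ that satisfy non-negativity, convexity and $\ci_{\eta}\in\REL$.

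For a triplet $e=(a,b\sepi Z)$, order the nodes so that $Z$ comes first, then $a$, then $b$. Let $G_{e}$ be the full graph for this order with the arrow $a\to b$ removed. By \eqref{eq.moebius},
\begin{equation}\label{eq.slack}
f_{m}(\ci_{G_{e}})=\Delta m(e)\qquad\text{for every standardized } m.
\end{equation}

\section{Elementary facts on extended formulations}\label{sec.cover}

\begin{definition}[extension complexity]
An \emph{extended formulation} of a polyhedron $\QOL$ is a polyhedron $\POL$, given by linear equations and $r$ linear inequalities, together with an affine map $\pi$ such that $\pi(\POL)=\QOL$. The least possible $r$ is denoted by $\xc(\QOL)$.
\end{definition}

Extension complexity does not increase under affine maps. In particular, $\xc(\CIP)\leq\xc(\FVP)$.

A \emph{rectangle} of a non-negative matrix $A$ is the product of a set of rows and a set of columns on which all entries are positive. Let $\rc(A)$ be the least number of rectangles that cover all positive entries. This number is unchanged by transposition. The next lemma is due to Yannakakis \cite{Yan91}. We include the proof since our polyhedra may be unbounded.

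\begin{lemma}\label{lem.yan}
Let $v_{i}$ be points of a polyhedron $\QOL$. Let $f_{j}$ be affine functions that are non-negative on $\QOL$, each of which vanishes at some point of $\QOL$. Then the matrix $A=(f_{j}(v_{i}))$ satisfies $\rc(A)\leq\xc(\QOL)$.
\end{lemma}

\begin{proof}
Let $g_{1}\geq 0,\dots,g_{r}\geq 0$ be the inequalities of an extended formulation and choose $y_{i}\in\POL$ with $\pi(y_{i})=v_{i}$. The minimum of $f_{j}\circ\pi$ on $\POL$ is $0$. By LP duality, $f_{j}\circ\pi=\sum_{\ell}\lambda_{j\ell}\,g_{\ell}$ on $\POL$ with all $\lambda_{j\ell}\geq 0$. The $r$ rectangles $\{i:g_{\ell}(y_{i})>0\}\times\{j:\lambda_{j\ell}>0\}$ cover the positive entries.
\end{proof}

We use the weighting argument in a probabilistic form. Suppose that every row $e$ of $A$ is equipped with a random column which is always positive in the row $e$. For a set $R$ of rows and $e\in R$ put
\[
w_{e}(R):=\Pr(\text{the random column of $e$ is positive in all rows of $R$}),\qquad w(R):=\sum_{e\in R}w_{e}(R).
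\]
We call $R$ \emph{coherent} if $w_{e}(R)>0$ for every $e\in R$.

\begin{lemma}\label{lem.weight}
If $w(R)\leq\kappa$ for every non-empty coherent set $R$, then $\kappa\cdot\rc(A)$ is at least the number of rows of $A$.
\end{lemma}

\begin{proof}
Removing from any set $R$ the rows with $w_{e}(R)=0$ leaves a coherent set and does not decrease $w$. Thus, $w(R)\leq\kappa$ for all $R$. Let $R_{1},\dots,R_{r}$ be the row sets of a covering by rectangles. The entry in the row $e$ and its random column is always covered, so $1\leq\sum_{\ell:\,e\in R_{\ell}}w_{e}(R_{\ell})$. Now sum over $e$.
\end{proof}

\section{Two upper bounds}\label{sec.upper}

The first formulation is the polyhedral form of the algorithm in \cite{SM06}, in the sense of \cite{MRC90}. Its first half is the flow formulation of the linear ordering polytope from \cite{DDFGR18}. We claim no novelty for it.

\begin{lemma}\label{lem.upperF}
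One has $\xc(\FVP)\leq n(n+3)\,2^{n-2}$.
\end{lemma}

\begin{proof}
Let $x(a\sepi B)\geq 0$ be a unit flow from $\emptyset$ to $N$ in the network with the arcs $B\to\{a\}\cup B$. For every $a\in N$ and $b\in B\subseteq N\setminus\{a\}$ take a variable $y(a\sepi B,b)\geq 0$. For all $a\in N$ and $B\subseteq N\setminus\{a\}$ require
\[
0\leq\eta(a\sepi B)=x(a\sepi B)+\sum_{b\notin\{a\}\cup B}y(a\sepi\{b\}\cup B,b)-\sum_{b\in B}y(a\sepi B,b).
\]
There are $2\cdot n2^{n-1}+n(n-1)2^{n-2}$ inequalities. Every $\eta_{G}$ is feasible: let $x$ follow an order in which parents precede children, and let $y(a\sepi\cdot)$ follow a path from $\pre(a)$ down to $\pa_{G}(a)$.

Conversely, take a feasible point. A path decomposition of $x$ gives a random order with $\Pr(\pre(a)=B)=x(a\sepi B)$. For each $a$, the vector $y(a\sepi\cdot)$ is a flow in an acyclic network with supplies $x(a\sepi\cdot)$ and demands $\eta(a\sepi\cdot)$. Its path decomposition gives a random pair $A\subseteq B$ in which $B$ has the distribution $x(a\sepi\cdot)$ and $A$ has the distribution $\eta(a\sepi\cdot)$. Draw the order, and then draw the parent set of each $a$ from the conditional distribution of $A$ given $B=\pre(a)$. The result is a random graph whose expected code is $\eta$.
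\end{proof}

The SE facets alone are cheaper. They even need fewer inequalities than there are triplets, by the familiar device used for edge polytopes of complete bipartite graphs \cite{FKPT13}.

\begin{lemma}\label{lem.upperR}
One has $\xc(\REL)\leq\frac56\,t_{n}+n2^{n-3}$ and $\xc(\FVP^{*})\leq\xc(\REL)+n2^{n-1}$.
\end{lemma}

\begin{proof}
Put $d_{e}:=\one-\ci_{G_{e}}$. By \eqref{eq.slack}, a standardized $m$ is supermodular iff $\langle z_{m},d_{e}\rangle\geq 0$ for all $e$. Since $z_{m}$ ranges over all of $\R^{\Lambda}$, the Farkas lemma says that $\one-\REL$ is the cone generated by the $t_{n}$ vectors $d_{e}$.

Take distinct nodes $a,b,c$ and $Z\subseteq N\setminus\{a,b,c\}$. The difference $\Delta m(a,b\sepi\{c\}\cup Z)-\Delta m(a,b\sepi Z)$ is symmetric in $a,b,c$. Hence the six vectors $d_{e}$ whose pair lies in $\{a,b,c\}$ and whose conditioning set agrees with $Z$ outside $\{a,b,c\}$ can be written as $p_{i}+q_{j}$ with $i\in\{1,2,3\}$ and $j\in\{1,2\}$. They generate the cone
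\[
\Big\{\sum_{i}\alpha_{i}p_{i}+\sum_{j}\beta_{j}q_{j}:\ \alpha,\beta\geq 0,\ \sum_{i}\alpha_{i}=\sum_{j}\beta_{j}\Big\},
\]
which needs five inequalities only. Steiner triple systems exist for all orders congruent to $1$ or $3$ modulo $6$ \cite{Kir47}. So all but at most $3n$ pairs of nodes can be partitioned into triangles. The triplets whose pair lies in one such triangle split into groups of six as above, which gives the first bound. The second follows from the description of $\FVP^{*}$ in \S\,\ref{sec.notation}.
\end{proof}

\section{Parity inequalities and the lower bound for SE objectives}\label{sec.parity}

We look for supermodular functions that are positive on a given triplet and on few triplets similar to it.

\begin{definition}[isolating family]
Let $(a,b\sepi Z)$ be a triplet and $\{a,b\}\subseteq C\subseteq N$. A standardized supermodular function $m$ \emph{isolates} the triplet \emph{within} $C$ if
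\begin{itemize}
\item[(i)] $\Delta m(a',b'\sepi Z')=0$ whenever $\{a',b'\}\not\subseteq C$, and
\item[(ii)] $\Delta m(a,b\sepi Z')>0$ iff $Z'\cap C=Z\cap C$.
\end{itemize}
A finite family $\mathcal{M}$ is \emph{isolating} if it contains such a function for every triplet and every such $C$.
\end{definition}

\begin{lemma}\label{lem.isolate}
If $\mathcal{M}$ is isolating, then the matrix $(\Delta m(e))$, with rows indexed by triplets $e$ and columns by $m\in\mathcal{M}$, cannot be covered by fewer than $\frac23\,t_{n}$ rectangles.
\end{lemma}

\begin{proof}
For a row $e=(a,b\sepi Z)$ choose $C$ uniformly among the supersets of $\{a,b\}$. The random column of $e$ is a function that isolates $e$ within $C$.

Let $R$ be a non-empty coherent set of rows. Let $D$ be the union of their pairs and $d:=|D|$. Fix a pair $\{a,b\}$ that occurs in $R$. Let $V$ be the set of nodes that belong to some but not all of the sets $Z$ with $(a,b\sepi Z)\in R$. There are at most $2^{|V|}$ such rows. The random column of any of them can be positive on $R$ only if $D\subseteq C$, by (i), and $V\cap C=\emptyset$, by (ii). This event has probability at most $2^{-(d-2)-|V|}$. Thus, the pair contributes at most $2^{2-d}$ to $w(R)$, and
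\[
w(R)\leq\binom{d}{2}\cdot 2^{2-d}\leq\frac32 .
\]
Apply Lemma \ref{lem.weight}.
\end{proof}

There is a simple isolating family. For disjoint non-empty sets $X,Y\subseteq N$ put
\begin{equation}\label{eq.parity-fun}
m_{X,Y}(S):=\max\{0,|S\cap X|-1\}+[\,Y\subseteq S\text{ and }S\cap X\neq\emptyset\,].
\end{equation}
This function is standardized, $m_{X,Y}(N)=|X|$, and
\begin{equation}\label{eq.parity-inc}
\partial m_{X,Y}(v\sepi B)=
\begin{cases}
[\,B\cap X\neq\emptyset\text{ or }Y\subseteq B\,] & \text{if } v\in X,\\
[\,B\cap X\neq\emptyset\text{ and }Y\setminus\{v\}\subseteq B\,] & \text{if } v\in Y,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
These increments are non-decreasing in $B$, so $m_{X,Y}$ is supermodular.

\begin{definition}[parity inequality]
The \emph{parity inequality} for $X$ and $Y$ is $f_{m_{X,Y}}\geq 0$. In family variables it reads $\sum_{v,B}\partial m_{X,Y}(v\sepi B)\cdot\eta(v\sepi B)\leq|X|$, with the zero-one coefficients \eqref{eq.parity-inc}.
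\end{definition}

There are fewer than $3^{n}$ parity inequalities. The name is explained in \S\,\ref{sec.data}.

\begin{example}
For $|Y|=1$ one gets the cluster inequality of \cite{JSGM10} for the cluster $X\cup Y$. For $|X|=1$ one gets the generalized cluster inequality with the largest admissible threshold. For $X=\{a,b\}$ and $Y=\{c,d\}$ one gets
\[
\ci(ab)+\ci(acd)+\ci(bcd)-\ci(abcd)\leq 2,
\]
which is the SE facet with 16 terms in the four-variable catalogue of \cite{CHS17}.

In general, $m_{X,Y}$ is the nullity function of the graphic matroid of a cycle with $|Y|+1$ edges, one of which is replaced by $|X|$ parallel edges. This matroid is connected. The parity inequalities therefore belong to the matroid inequalities, which Studen\'y \cite{Stu15} proved to be facet-defining. Our proofs use only their validity.
\end{example}

\begin{lemma}\label{lem.parity}
The functions $m_{X,Y}$ form an isolating family.
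\end{lemma}

\begin{proof}
Given $(a,b\sepi Z)$ and $C$, put $Y:=\{b\}\cup(Z\cap C)$ and $X:=C\setminus Y$, so that $a\in X$. Condition (i) holds since $m_{X,Y}(S)$ depends only on $S\cap C$. By the middle line of \eqref{eq.parity-inc},
\[
\Delta m_{X,Y}(a,b\sepi Z')=[\,Y\setminus\{b\}\subseteq Z'\text{ and }Z'\cap X=\emptyset\,],
\]
which is condition (ii).
\end{proof}

\begin{theorem}\label{thm.SE}
Let $\QOL\subseteq\R^{\Lambda}$ be a polyhedron that contains $\CIP$. Assume that $f_{m}\geq 0$ on $\QOL$ for all $m$ in some isolating family, for instance, that $\QOL$ satisfies all parity inequalities. Then
\[
\xc(\QOL)\geq\tfrac23\,t_{n}=\tfrac{1}{12}\,n(n-1)\,2^{n}.
\]
\end{theorem}

\begin{proof}
Every $f_{m}$ vanishes at $\one\in\QOL$. Apply Lemma \ref{lem.yan} to these functions and the points $\ci_{G_{e}}$. By \eqref{eq.slack}, the resulting matrix is the one in Lemma \ref{lem.isolate}.
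\end{proof}

\begin{corollary}\label{cor.SE}
For every $n\geq 2$,
\[
\tfrac23\,t_{n}\leq\xc(\CIP)\leq n(n+3)2^{n-2}
\qquad\text{and}\qquad
\tfrac23\,t_{n}\leq\xc(\FVP^{*})\leq\tfrac56\,t_{n}+5n2^{n-3}.
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm.SE} applies to $\CIP$ and to the image of $\FVP^{*}$ under $\eta\mapsto\ci_{\eta}$. The upper bounds are Lemmas \ref{lem.upperF} and \ref{lem.upperR}.
\end{proof}

\begin{remark}
Theorem \ref{thm.SE} concerns only the image of a formulation in $\R^{\Lambda}$. It therefore covers the combined coding proposed in \cite{CHS17} and any further auxiliary variables. It also covers symmetry-breaking constraints that keep just one graph from each Markov equivalence class.
\end{remark}

\section{Objectives that come from data}\label{sec.data}

One might hope that the criteria used in statistics are special enough to escape Theorem \ref{thm.SE}. We show that they are not.

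The maximized log-likelihood and the Bayesian information criterion (BIC) are SE \cite{Chi95}. For a fixed database, each has the form $G\mapsto\text{const}+\langle z,\ci_{G}\rangle$. We say that a polyhedron $\QOL\supseteq\CIP$ is \emph{exact} for such a criterion if $\langle z,\cdot\rangle$ has the same maximum on $\QOL$ as on $\CIP$.

Recall from \cite{Stu05} that the \emph{multiinformation function} of a discrete or regular Gaussian distribution is $m(S)=\sum_{a\in S}h(\{a\})-h(S)$, where $h$ is the (differential) entropy of the marginals. It is standardized and supermodular. One has $\Delta m(a,b\sepi Z)=0$ iff $a$ and $b$ are conditionally independent given $Z$.

\begin{lemma}\label{lem.data}
There is an isolating family consisting of multiinformation functions of uniform distributions on subsets of $\{0,1\}^{N}$. There is another one consisting of multiinformation functions of regular Gaussian distributions.
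\end{lemma}

\begin{proof}
For the first claim, let the variables outside $X$ be independent uniform bits. Let every variable in $X$ equal the parity of the variables in $Y$. Measured in bits,
\[
h(S)=|S\setminus(X\cup Y)|+\min\big\{|S\cap Y|+[\,S\cap X\neq\emptyset\,],\ |Y|\big\}.
\]
Thus, $|S|-h(S)=m_{X,Y}(S)$, and Lemma \ref{lem.parity} applies.

For the second claim, define $X$ and $Y$ from $(a,b\sepi Z)$ and $C$ as in the proof of Lemma \ref{lem.parity}. Write $Y=\{y_{1},\dots,y_{p}\}$ with $y_{p}=b$, and $X=\{x_{1},\dots,x_{q}\}$ with $x_{q}=a$. Take independent standard normal variables $\varepsilon_{0},\dots,\varepsilon_{p},\zeta_{1},\dots,\zeta_{q}$ and put
\[
\xi_{y_{i}}:=\varepsilon_{i-1}+\varepsilon_{i},\qquad \xi_{x_{j}}:=\varepsilon_{0}+\zeta_{1}+\dots+\zeta_{j}.
\]
The variables outside $C$ are further independent standard normals. The distribution is regular and (i) holds. To check (ii) we may assume $Z'\subseteq C$, and there are three cases.

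If $x_{j}\in Z'$ for some $j<q$, then $\xi_{x_{j+1}},\dots,\xi_{x_{q}}$ are conditionally independent of the remaining variables given $\xi_{x_{j}}$. Hence $a$ and $b$ are independent given $Z'$. If $y_{i}\notin Z'$ for some $i<p$, the same conclusion holds because the groups $X\cup\{y_{1},\dots,y_{i-1}\}$ and $\{y_{i+1},\dots,y_{p}\}$ are independent. In the remaining case $Z'=\{y_{1},\dots,y_{p-1}\}=Z\cap C$. Conditioning on $Z'$ leaves the vector $(\varepsilon_{0},\dots,\varepsilon_{p-1})$ free only in the direction $(1,-1,1,\dots)$. The conditional covariance of $\xi_{a}$ and $\xi_{b}$ is then $(-1)^{p-1}/p\neq 0$.
\end{proof}

\begin{corollary}\label{cor.BIC}
Let $\QOL\supseteq\CIP$ be a polyhedron. Then $\xc(\QOL)\geq\frac23\,t_{n}$ under either of the following assumptions:
\begin{itemize}
\item[(a)] $\QOL$ is exact for BIC on all binary databases;
\item[(b)] $\QOL$ is exact for Gaussian BIC on all databases with a non-singular sample covariance matrix.
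\end{itemize}
The same holds with the maximized log-likelihood in place of BIC.
\end{corollary}

\begin{proof}
Take one of the distributions in Lemma \ref{lem.data}, with multiinformation function $m$. In the binary case, it is the empirical distribution of a database. In the Gaussian case, its covariance matrix is the sample covariance matrix of a database. By \eqref{eq.moebius}, the log-likelihood objective of that database is a positive multiple of $z_{m}$.

Repeat every record $j$ times. The likelihood term is multiplied by $j$, while the BIC penalty is $O(\log j)$. After positive rescaling, the BIC objectives therefore converge to $z_{m}$. For each $\ci\in\QOL$, the inequality $\langle z,\ci\rangle\leq\max_{\CIP}\langle z,\cdot\rangle$ is preserved by positive rescaling and by limits in $z$. Hence it holds for $z=z_{m}$, where it says $f_{m}(\ci)\geq 0$. Apply Theorem \ref{thm.SE}.
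\end{proof}

For the log-likelihood every full graph is optimal, so nothing has to be searched for. The inequalities are spent on certifying that optimum.

The same matrix gives a result of interest outside BN learning. The cone $\Gamma_{n}$ of polymatroids consists of the non-decreasing submodular functions $h$ on subsets of $N$ with $h(\emptyset)=0$. Its irredundant description consists of the $t_{n}+n$ elemental Shannon inequalities \cite{Yeu97}. Auxiliary variables can save at most about a third of them.

\begin{corollary}\label{cor.shannon}
Every polyhedron $\QOL\subseteq\Gamma_{n}$ that contains the entropy functions of all distributions on $\{0,1\}^{N}$ has $\xc(\QOL)\geq\frac23\,t_{n}$. In particular, $\xc(\Gamma_{n})\geq\frac23\,t_{n}$.
\end{corollary}

\begin{proof}
The functions $h\mapsto-\Delta h(e)$ are non-negative on $\QOL$ and vanish at $0\in\QOL$. Evaluated at the entropy functions $|S|-m_{X,Y}(S)$, they give the transpose of the matrix in Lemma \ref{lem.isolate}. Use Lemma \ref{lem.yan}.
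\end{proof}

\section{The constraints tight at the empty graph}\label{sec.empty}

The cone generated by $\CIP$ is $\{\ci_{\eta}:\eta\geq 0\}$. Its facets are the constraints on $\CIP$ that are tight at the empty graph, for which \cite{CHS17}, following \cite{SH13}, recommend the family variables. We show that this choice is the best possible up to an additive term $n^{2}$.

\begin{theorem}\label{thm.empty}
The extension complexity of the cone generated by $\CIP$ lies between $n(2^{n-1}-n)$ and $n(2^{n-1}-1)$.
\end{theorem}

\begin{proof}
The upper bound is the number of family variables. For the lower bound, fix a total order $<$ on $N$. The rows are the $n(2^{n-1}-n)$ pairs $(a\sepi Z)$ with $|Z|\geq 2$. The point of such a row is the imset of the graph in which $a$ has the parent set $Z$ and no other node has a parent. Its column, which is not random here, is given by
\begin{gather*}
X:=\{a\}\cup\{v\notin Z: v<a\},\qquad Y:=\{v\in Z: v>a\},\\
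m(S):=[\,|S|\geq 2,\ Y\subseteq S,\ S\cap X\neq\emptyset\,].
\end{gather*}
Since $m$ is standardized and non-decreasing, $\langle z_{m},\cdot\rangle$ is non-negative on the cone. Its value in a row $(a'\sepi Z')$ is $\partial m(a'\sepi Z')$. This value can be positive only if $a'\in X\cup Y$. For $a'\in X$ it is positive iff $Y\subseteq Z'$ and $Z'\cap X=\emptyset$. In particular, it is positive in the row $(a\sepi Z)$.

Suppose that $(a\sepi Z)$ and $(a'\sepi Z')$ belong to one coherent set, and let $X',Y'$ be the sets defined by the second row. If $a<a'$, then $a'\in Y\subseteq Z$ and $a\in X'$. The latter requires $Z\cap X'=\emptyset$, contradicting $a'\in Z\cap X'$. By symmetry, $a=a'$. Now $Y\subseteq Z'$ and $Y'\subseteq Z$ show that $Z$ and $Z'$ agree above $a$, while $Z'\cap X=Z\cap X'=\emptyset$ shows that they agree below $a$. Thus, coherent sets have at most one row. Apply Lemmas \ref{lem.yan} and \ref{lem.weight} with $\kappa=1$.
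\end{proof}

\section{An auxiliary matrix}\label{sec.matrix}

The formulation in Lemma \ref{lem.upperF} spends about two inequalities per triplet, one for each direction of the arrow between $a$ and $b$. To show that both are needed, we must use inequalities that are not SE. Their essential part is constructed in this section.

Let $M$ be a set of $p\geq 2$ nodes. A \emph{row} is a triple $e=(S,a,b)$, where $a$ and $b$ are distinct elements of $S\subseteq M$. We call $a$ its \emph{tail} and $b$ its \emph{head}. There are $p(p-1)2^{p-2}$ rows.

A \emph{column} is a triple $(X,Y,P)$ with $\emptyset\neq Y\subseteq P\subseteq M$ and $\emptyset\neq X\subseteq M\setminus P$. It determines the functions
\begin{align*}
\mu(S)&:=[\,Y\subseteq S\,]\cdot[\,S\cap X\neq\emptyset\text{ or }S\subseteq P\,],\\
o(v\sepi B)&:=
\begin{cases}
[\,Y\setminus\{v\}\subseteq B\text{ and }B\cap X\neq\emptyset\,] & \text{if } v\in Y,\\
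-[\,B\subseteq P\,] & \text{if } v\notin P\cup X,\\
0 & \text{otherwise.}
\end{cases}
\end{align*}
The entry of the matrix $A_{M}$ in the row $(S,a,b)$ and this column is
\begin{equation}\label{eq.entry}
\partial\mu(b\sepi S\setminus\{b\})-o(b\sepi S\setminus\{a,b\}).
\end{equation}

\begin{lemma}\label{lem.entries}
For every column, $o(v\sepi B')\leq\partial\mu(v\sepi B)$ whenever $B'\subseteq B\subseteq M\setminus\{v\}$. In particular, $A_{M}$ is non-negative. The entry \eqref{eq.entry} can be positive only in the following cases:
\begin{itemize}
\item[(A)] $b\in Y\subseteq S$, and at least one of $S\cap X=\{a\}$, $a\in Y$, $S\subseteq P$ holds;
\item[(B)] $b\in X$, $Y\subseteq S$, $S\cap X=\{b\}$ and $S\setminus\{b\}\not\subseteq P$;
\item[(C)] $b\notin P\cup X$ and $S\setminus\{a,b\}\subseteq P$.
\end{itemize}
It is positive if $b\in Y\subseteq S$ and $S\cap X=\{a\}$.
\end{lemma}

\begin{proof}
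Directly from the definition of $\mu$,
\[
\partial\mu(v\sepi B)=
\begin{cases}
[\,Y\setminus\{v\}\subseteq B\,]\cdot[\,B\cap X\neq\emptyset\text{ or }B\subseteq P\,] & \text{if } v\in Y,\\
[\,Y\subseteq B,\ B\cap X=\emptyset,\ B\not\subseteq P\,] & \text{if } v\in X,\\
-[\,Y\subseteq B\subseteq P\,] & \text{if } v\notin P\cup X,\\
0 & \text{if } v\in P\setminus Y.
\end{cases}
\]
In each case $o(v\sepi B)\leq\partial\mu(v\sepi B)$, and $o(v\sepi\cdot)$ is non-decreasing. This proves the first claim. The second and third lines give (B) and (C), and the fourth gives a zero entry. For $b\in Y$ the entry is
\[
[\,Y\subseteq S\,]\cdot[\,S\cap X\neq\emptyset\text{ or }S\subseteq P\,]-[\,Y\subseteq S\setminus\{a\}\,]\cdot[\,(S\setminus\{a\})\cap X\neq\emptyset\,],
\]
from which (A) and the last claim follow.
\end{proof}

The random column of a row $(S,a,b)$ is defined as follows. Put $P:=S\setminus\{a\}$, place $b$ in $Y$ and place $a$ in $X$. Toss an independent fair coin for each of the other nodes. For a node in $S$ the coin decides whether it joins $Y$, and for a node outside $S$ whether it joins $X$. By Lemma \ref{lem.entries}, the column is always positive in the row $(S,a,b)$.

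\begin{lemma}\label{lem.main}
With these random columns, $w(R)\leq 1$ for every non-empty coherent set $R$. Consequently, $\rc(A_{M})=p(p-1)2^{p-2}$.
\end{lemma}

The first claim is proved in Appendix \ref{sec.appendix}. The second follows by Lemma \ref{lem.weight}, since one rectangle per row always suffices.

\section{The family-variable polytope}\label{sec.F}

We now find many independent copies of $A_{M}$ in a slack matrix of $\FVP$. A small set $K$ of nodes is set aside, and its subsets serve as addresses of the copies.

\begin{theorem}\label{thm.F}
For all integers $k$ with $2\leq k\leq n-2$,
\[
(1-2^{1-k})\,(n-k)(n-k-1)\,2^{n-2}\ \leq\ \xc(\FVP)\ \leq\ n(n+3)\,2^{n-2}.
\]
In particular, $\xc(\FVP)=\big(1+O(\frac{\log n}{n})\big)\cdot n^{2}2^{n-2}$.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem.upperF}. Split $N$ into $K$ and $M$ with $|K|=k$. An \emph{address} is a set $L$ with $\emptyset\neq L\subsetneq K$.

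For an address $L$ and a row $e=(S,a,b)$ of $A_{M}$, order $N$ in the consecutive blocks
\[
S\setminus\{b\},\qquad L,\qquad \{b\},\qquad K\setminus L,\qquad M\setminus S .
\]
Let $G_{L,e}$ be the full graph for this order with the arrow $a\to b$ removed.

Next, take an address $L$ and a column of $A_{M}$, with its functions $\mu$ and $o$. For $B\subseteq N$, let $q(B)$ be the number of two-element subsets of $B$ that meet $K$. Define
\begin{align*}
\hat\mu(B)&:=[\,B\cap K=L\,]\cdot\mu(B\cap M)+2\,q(B),\\
\hat o(v\sepi B)&:=
\begin{cases}
\partial\hat\mu(v\sepi B) & \text{if } v\in K,\\
[\,B\cap K=L\,]\cdot o(v\sepi B\cap M)+2\,|B\cap K| & \text{if } v\in M.
\end{cases}
\end{align*}
We claim that
\begin{equation}\label{eq.dominate}
\hat o(v\sepi B')\leq\partial\hat\mu(v\sepi B)\qquad\text{whenever } B'\subseteq B\subseteq N\setminus\{v\}.
\end{equation}
If $v\in K$, then $\partial\hat\mu(v\sepi B)$ differs from $2|B|$ by at most $1$, because $\mu$ takes values in $\{0,1\}$. So it is non-decreasing in $B$, which gives \eqref{eq.dominate}. If $v\in M$, then
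\[
\partial\hat\mu(v\sepi B)=[\,B\cap K=L\,]\cdot\partial\mu(v\sepi B\cap M)+2\,|B\cap K| .
\]
For $B'\cap K=B\cap K$ the claim follows from Lemma \ref{lem.entries}. Otherwise,
\[
\hat o(v\sepi B')\leq 2|B'\cap K|+1\leq 2|B\cap K|-1\leq\partial\hat\mu(v\sepi B).
\]

Consider the affine function
\[
f(\eta):=\hat\mu(N)-\hat\mu(\emptyset)-\sum_{v\in N}\ \sum_{B\subseteq N\setminus\{v\}}\hat o(v\sepi B)\cdot\eta(v\sepi B).
\]
For any graph $G$ and any order in which parents precede children, telescoping gives
\begin{equation}\label{eq.telescope}
f(\eta_{G})=\sum_{v\in N}\big\{\partial\hat\mu(v\sepi\pre(v))-\hat o(v\sepi\pa_{G}(v))\big\}.
\end{equation}
By \eqref{eq.dominate}, $f\geq 0$ on $\FVP$.

Evaluate \eqref{eq.telescope} at $G=G_{L',e}$, using the order that defines this graph. Every node $v\neq b$ has $\pa_{G}(v)=\pre(v)$. The term of $v\in K$ vanishes by the definition of $\hat o$. The term of $v\in M\setminus\{b\}$ vanishes because $\pre(v)\cap K$ is $\emptyset$ or $K$, and so differs from $L$. The term of $b$ equals $[\,L'=L\,]$ times the entry \eqref{eq.entry}.

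Thus, the values of all the functions $f$ at all the points $\eta_{G_{L',e}}$ form a block diagonal matrix with $2^{k}-2$ blocks, each equal to $A_{M}$. There are at least two blocks, so every $f$ vanishes somewhere on $\FVP$. A non-empty rectangle lies within a single block. Lemmas \ref{lem.yan} and \ref{lem.main} give
\[
\xc(\FVP)\geq(2^{k}-2)\,(n-k)(n-k-1)\,2^{n-k-2}.
\]
For the last statement take $k=\lceil\log_{2}n\rceil$.
\end{proof}

\begin{remark}\label{rem.notSE}
The graphs $G_{L,(S,a,b)}$ and $G_{L,(S,b,a)}$ are Markov equivalent. The proof charges one inequality to each of them, so it does not carry over to $\CIP$.
\end{remark}

Lower bounds of this kind also limit dynamic programming, by the standard passage from recursions to linear programs \cite{MRC90}. By a \emph{max-plus program} we mean a straight-line program that starts from arbitrary linear forms in the objective and uses additions and maxima of two numbers. The recursion of \cite{SM06} is such a program, with $(2+o(1))\,t_{n}$ maxima.

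\begin{corollary}\label{cor.DP}
A max-plus program that computes $\max_{G}\langle o,\eta_{G}\rangle$ for all objectives $o$ takes at least $(1-o(1))\,t_{n}$ maxima. One that does so for all SE objectives takes at least $\frac13\,t_{n}$ maxima.
\end{corollary}

\begin{proof}
Let the program have $g$ maxima and let $\varphi(o)$ be its output. Replace each maximum by a new variable constrained to be at least both of its arguments. This gives a polyhedron with $2g$ inequalities. Let $\QOL$ be its image under the linear map that returns the objective $o$ and the value $\tau$ of the output expression. Then $\QOL$ contains all the points $(o,\varphi(o))$. Since both operations are monotone, $\tau\geq\varphi(o)$ on $\QOL$.

Hence every function $(o,\tau)\mapsto\tau-\langle o,\eta_{G}\rangle$ is non-negative on $\QOL$, and it vanishes at the origin. Evaluate these functions at the points $(o,\varphi(o))$, where $o$ runs through the objectives of the inequalities used in Theorem \ref{thm.F} or in Theorem \ref{thm.SE}, respectively. Each of those inequalities is tight at some graph, so we obtain the transposes of the matrices in those proofs. By Lemma \ref{lem.yan}, $2g$ is at least their covering number.
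\end{proof}

\section{Conclusions}\label{sec.conclusion}

We have determined the extension complexity of the family-variable polytope asymptotically (Theorem \ref{thm.F}) and that of the characteristic-imset polytope within a factor of $3+o(1)$ (Corollary \ref{cor.SE}). Restricting to SE objectives lowers the dimension by a factor of about $n/2$, but it can lower the number of inequalities only by a constant factor.

The two distinguished vertices of $\CIP$ behave differently. At the empty graph, the family variables are essentially the best possible auxiliary variables (Theorem \ref{thm.empty}). At the full graphs, every choice of variables needs order $n$ times as many inequalities. The parity inequalities alone force this (Theorem \ref{thm.SE}), and so does exactness for BIC on binary or Gaussian data (Corollary \ref{cor.BIC}).

Two constants remain undetermined. For the relaxation by SE facets, the ratio $\xc(\FVP^{*})/t_{n}$ is asymptotically between $\frac23$ and $\frac56$. The ratio $\xc(\CIP)/t_{n}$ is asymptotically between $\frac23$ and $2$. In particular, we do not know whether score equivalence gives any asymptotic saving at all in an exact formulation.

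\appendix

\section{Rectangles of the auxiliary matrix}\label{sec.appendix}

Here we prove that $w(R)\leq 1$ in Lemma \ref{lem.main}. Fix a non-empty coherent set $R$. Below, $e=(S,a,b)$ and $e'=(S',a',b')$ are rows of $R$, with $Z:=S\setminus\{a,b\}$ and $Z':=S'\setminus\{a',b'\}$. Let $H$ be the set of heads of the rows in $R$.

A \emph{witness} of $e$ is a possible value $(X,Y,P)$ of the random column of $e$ that is positive in all rows of $R$. By coherence, every row has a witness. Every witness of $e$ satisfies
\[
b\in Y,\qquad P=S\setminus\{a\},\qquad S\cap X=\{a\}.
\]
A node of $M\setminus\{a,b\}$ is \emph{forced} for $e$ if its coin has the same outcome in all witnesses of $e$. If $j$ nodes are forced, then $w_{e}(R)\leq 2^{-j}$. We repeatedly use the inequality $j\,2^{1-j}\leq 1$ for positive integers $j$. The cases (A), (B) and (C) are those of Lemma \ref{lem.entries}.

\medskip\noindent
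\textbf{Step 1: two kinds of pairs.}
Apply Lemma \ref{lem.entries} to a witness of $e$ and the row $e'$. In the cases (A) and (B) we get $b\in Y\subseteq S'$. In the case (C) we get $b'\notin S$ and $Z'\subseteq Z\cup\{b\}$. Thus, $b\notin S'$ implies $b'\notin S$ and $Z'\subseteq Z$. By symmetry, any two rows of $R$ are either
\begin{itemize}
\item \emph{linked}: $b\in S'$ and $b'\in S$, or
\item \emph{separated}: $b\notin S'$, $b'\notin S$ and $Z=Z'$.
\end{itemize}

\noindent
\textbf{Step 2: the case where some pair is separated.}
Let $e_{i}=(S_{i},a_{i},b_{i})$, $i=1,2$, be separated, so that $b_{1}\neq b_{2}$. Suppose that a row $e$ is linked to both. Then $b_{1},b_{2}\in S$, and we may assume $b_{1}\neq a$. For a witness of $e$, the case (C) cannot occur at $e_{1}$ or $e_{2}$, because $S\subseteq P\cup X$. At $e_{1}$ this gives $b_{1}\in Y$, and at $e_{2}$ it gives $Y\subseteq S_{2}$. So $b_{1}\in S_{2}$, a contradiction. Hence every row is separated from $e_{1}$ or from $e_{2}$, and all rows of $R$ have the same set $Z$.

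Take a witness of $e$, for which $P=Z\cup\{b\}$, and any row $e'$. If $b'=b$, we are in the case (A) with $a'\notin P$, so $a'\in X$. If $b'\neq b$, then $b'\notin P$. The case (B) would give $b\in Y\subseteq S'$, hence $a'=b$ and $S'\setminus\{b'\}=P$, which (B) forbids. So $b'\notin X$.

Let $d_{b}$ be the number of rows with the head $b$. The tails of the other $d_{b}-1$ such rows are always in $X$, and the $|H|-1$ other heads are never in $X$. These nodes are therefore distinct, different from $a$ and $b$, and forced for $e$. Thus,
\[
w(R)\leq\sum_{b\in H}d_{b}\,2^{1-d_{b}}\cdot 2^{1-|H|}\leq|H|\,2^{1-|H|}\leq 1 .
\]

\noindent
\textbf{Step 3: witnesses when all pairs are linked.}
From now on all pairs are linked. Let $I$ be the intersection of the sets $S$ over all rows of $R$, so that $H\subseteq I$. We claim that every witness of $e$ satisfies:
\begin{itemize}
\item[(a)] $H\setminus\{a\}\subseteq Y\subseteq I$;
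\item[(b)] if $b'\neq a$, then $S'\cap X=\{a'\}$ or $a'\in Y$;
\item[(c)] if $b'=a$, then $S'\cap X=\{a\}$ and $S'\not\subseteq S$.
\end{itemize}
Indeed, every head lies in $S\subseteq P\cup X$, so the case (C) never occurs. The case (B) occurs exactly for $b'=a$. This gives (a) and (c).

For (b) we must exclude the possibility that $S'\subseteq P$ and $a'\notin Y$. Assume it. Then $a\notin S'$ and $a'\neq b$. Take a witness $(X',Y',P')$ of $e'$. By (a) for $e'$ we have $b\in Y'$, so this witness is in the case (A) at the row $e$. Thus, $S\cap X'=\{a\}$ or $a\in Y'$ or $S\subseteq P'$. The first fails because $a'\in S\cap X'$ and $a'\neq a$. The other two fail because $a\notin S'$. This proves (b).

\medskip\noindent
\textbf{Step 4: bounds on the individual terms.}
For a tail $a$, let $J_{a}$ be the union of the sets $S'$ over the rows that have $a$ as their head or their tail. Let $e$ have the tail $a$. By (b) and (c), every witness of $e$ has $X\cap J_{a}=\{a\}$. Together with $Y\subseteq I$, this forces all nodes of $J_{a}\setminus(I\cup\{a\})$.

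Let $\rho$ be a uniformly random subset of $M$. Call the row $e$ \emph{active} if $\rho\cap(J_{a}\setminus I)=S\setminus I$. This event has the probability $2^{-|J_{a}\setminus I|}$. For every $\rho$ the following holds.
\begin{itemize}
\item[(d)] At most one row with a given head and a given tail is active.
\item[(e)] The tail of an active row is not the head of an active row.
\end{itemize}
Here (d) is clear. For (e), let $e$ and $e'$ be active with $b'=a$. Then $S'\subseteq J_{a}$ and $S'\setminus I\subseteq\rho$, so $S'\setminus I\subseteq S\setminus I$. This contradicts (c).

Call a row \emph{inner} if its tail belongs to $I$, and \emph{outer} otherwise.

Let $e$ be inner. Define $Y_{a}$ as the set of nodes other than $a$ that are heads, or are tails of rows whose head is not $a$. Since $a\in S'\cap X$ for every row $e'$, the properties (a) and (b) give $Y_{a}\subseteq Y\subseteq I$ for every witness of $e$. The nodes of $Y_{a}\setminus\{b\}$ are therefore forced, in addition to those of $J_{a}\setminus I$. As $b\in Y_{a}$,
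\begin{equation}\label{eq.inner}
w_{e}(R)\leq 2^{1-|Y_{a}|}\cdot\Pr(e\text{ is active})\qquad\text{for inner } e .
\end{equation}

Let $e$ be outer, and let $T$ be the set of tails of all outer rows. Then $a\notin H$, so (a) and (b) give $H\subseteq Y$ and $T\subseteq X$ for every witness of $e$. The sets $H\setminus\{b\}$, $T\setminus\{a\}$ and $J_{a}\setminus(I\cup\{a\})$ consist of forced nodes. They are pairwise disjoint, because $H\subseteq I$, $T\cap I=\emptyset$ and $X\cap J_{a}=\{a\}$. Hence
\begin{equation}\label{eq.outer}
w_{e}(R)\leq 2^{3-|H|-|T|}\cdot\Pr(e\text{ is active})\qquad\text{for outer } e .
\end{equation}

\noindent
\textbf{Step 5: summation.}
Suppose first that all rows are outer. An outer row can be active only if its tail lies in $\rho$. By (d), the probabilities of being active therefore sum to at most $\frac12$ over the rows with a given head and tail. Then \eqref{eq.outer} yields
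\[
w(R)\leq|H|\cdot|T|\cdot 2^{2-|H|-|T|}\leq 1 .
\]

Suppose now that some row is inner. It suffices to show that, for every fixed $\rho$, the coefficients in \eqref{eq.inner} and \eqref{eq.outer} sum to at most $1$ over the active rows.

Assume that an outer row is active. For any inner $e$ and outer $e'$ we have $a'\notin I$, hence $a'\neq a$ and $a'\notin Y_{a}$, and so $b'=a$. Thus, all outer rows have the same head, this node is the tail of every inner row, and $|H|\geq 2$. By (e), no inner row is active. By (d), at most $|T|$ outer rows are active. Their coefficients sum to at most
\[
|T|\,2^{1-|T|}\cdot 2^{2-|H|}\leq 1 .
\]

Finally, assume that all active rows are inner. Let $H_{0}$ and $T_{0}$ be the sets of their heads and tails. These sets are disjoint by (e). For $a\in T_{0}$ we therefore have $H_{0}\cup(T_{0}\setminus\{a\})\subseteq Y_{a}$. By (d) there are at most $|H_{0}|\cdot|T_{0}|$ active rows, so their coefficients sum to at most
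\[
|H_{0}|\cdot|T_{0}|\cdot 2^{2-|H_{0}|-|T_{0}|}\leq 1 .
\]
This completes the proof. \qed

\end{document}
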